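# Hidden Priorities: Learning the Whittle Index Policy Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), a planner pulls $K$ of $N$ Markovian arms at each step. Optimal planning is intractable, so learning algorithms usually target the Whittle index policy, which is easy to compute from a known model. We ask whether a polynomial-time learner can match the actual reward of this policy on every instance, with regret $\mathrm{poly}\cdot T^{1-\eta}$ over $T$ episodes. We prove that it can if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. Hardness holds for three-state arms and, separately, for every fixed discount factor. Even when the Whittle policy is promised to be optimal, it is hard to earn an $N^{-1+\zeta}$ fraction of its reward, for any fixed $\zeta>0$. When the competing indices are separated by a gap $\Delta$, we give an efficient algorithm with regret $\tilde O(\mathrm{poly}/\Delta^2)$, and we show that efficient learners cannot improve the exponent 2.

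## 1 Introduction

Restless bandits (Whittle 1988) model the allocation of a scarce resource among processes that keep evolving while unattended. Their standard solution is the Whittle index policy, which scores each arm separately and pulls the $K$ arms with the highest scores.

In applications the model is unknown and must be learned. The Whittle policy is then a natural benchmark: a planner who knew the model could run it, so competing with it does not appear to require any hard computation. However, to our knowledge, the general regret bounds available for efficient learners either average over a prior or replace the reward by a Lagrangian relaxation. This leaves a basic question open.

> Can a polynomial-time learner that obeys the budget at every step achieve regret $\mathrm{poly}\cdot T^{1-\eta}$ against the actual reward of the Whittle policy, on every indexable instance?

**Main contributions.** We show that the answer is no unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and yes otherwise. The obstacle is that the order of nearly equal indices can encode the solution of a hard problem. The Whittle policy reads this solution from the exact parameters. A learner cannot detect it from its samples and must solve the problem itself.

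The phenomenon is general. A learner that competes with the Whittle policy can be made to compete with the *best priority policy of an arbitrary finite-horizon RMAB*, indexable or not (Theorem 6.5). It persists with three states per arm, with a fixed discount factor, and under the promise that the Whittle policy is optimal (Theorem 6.6).

We also give an efficient algorithm, CertWhittle, with the optimal dependence on the index gap $\Delta$. Up to logarithms and polynomial factors in the instance size, the best regret rate of efficient learners is therefore $\min\{T,\Delta^{-2}\}$, in the sense that its exponent cannot be lowered. Unrestricted learners achieve $\sqrt T$.

## 2 Background

**Planning with a known model.** Optimal RMAB control is PSPACE-hard (Papadimitriou and Tsitsiklis 1999). Whittle indices are computable in polynomial time (Gast, Gaujal, and Khun 2023), so this hardness does not apply to our benchmark. Niño-Mora (2026) surveys the area.

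**Learning in RMABs.** Ortner et al. (2012) and the factored-MDP methods of Osband and Van Roy (2014) obtain $\tilde O(\sqrt T)$ regret without efficient planning. Wang, Huang, and Lui (2020) assume a planning oracle. Wu et al. (2026) give efficient guarantees from a generative model, with an optimality gap that vanishes as $N$ grows.

The closest work is that of Wang, Xu, Taneja, and Tambe (2023). They use per-arm confidence sets to obtain $\tilde O(\sqrt T)$ frequentist regret against the Whittle threshold policy, measured in the Lagrangian objective. Our results show that such a guarantee cannot be extended efficiently to the actual reward under the hard budget, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Bayesian guarantees.** Posterior sampling achieves $\tilde O(\sqrt T)$ Bayesian regret against the Whittle policy (Jung and Tewari 2019; Akbarzadeh and Mahajan 2023). For rested bandits, Gast, Gaujal, and Khun (2022) show that optimism in each arm need not give optimism for the joint system. That obstruction concerns one family of algorithms. Ours applies to all efficient learners, including those that do not play index policies.

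**Computation versus samples.** Decatur, Goldreich, and Ron (1999) separate efficient from unrestricted learning using information that only large samples reveal. Kane et al. (2022) prove hardness for reinforcement learning with linear value functions by simulating an environment without knowing its planted solution. We use the same principle. Our constructions show that the Whittle rule itself can decode the planted solution.

## 3 Restless Bandits and Priority Policies

An instance $M$ has $N$ arms, each with at most $S$ states and a fixed initial state. At each step exactly $K$ arms are pulled, where $1\le K<N$. Arm $i$, in state $s$ and under action $a\in\{0,1\}$, produces an *outcome* $(r,s')\sim P_i(\cdot\mid s,a)$, independently of the other arms. The outcome consists of a reward bit with mean $R_i(s,a)$ and a next state. All outcomes are observed.

After each step, the episode ends with probability $1-\gamma$. Write $H=1/(1-\gamma)$. The expected episode reward of a possibly history-dependent policy $\pi$ is its discounted value $J_M(\pi)\in[0,NH]$.

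### 3.1 Penalties and Indices

Charge a single arm a penalty $\lambda$ per pull, and define

$$Q_i^\lambda(s,a)=R_i(s,a)-\lambda a+\gamma\,\mathbb E[V_i^\lambda(s')\mid s,a],\qquad V_i^\lambda(s)=\max_aQ_i^\lambda(s,a).$$

The *advantage* of pulling is $A_i(\lambda,s)=Q_i^\lambda(s,1)-Q_i^\lambda(s,0)$.

**Definition 3.1 (Whittle index).** For $\kappa>0$, arm $i$ is *$\kappa$-indexable* if each state $s$ has an index $W_i(s)$ such that

$$\frac{A_i(\lambda,s)}{W_i(s)-\lambda}\ge\kappa\qquad\text{for all }\lambda\ne W_i(s).$$

Advantages are piecewise linear with slope $-1$ for large $|\lambda|$. Hence any arm whose advantages each have a single zero is $\kappa$-indexable for some $\kappa$.

### 3.2 The Benchmark Policy

**Definition 3.2 (Priority policy and separation).** A *priority policy* fixes an order on the arm–state pairs and pulls the $K$ arms whose current pairs rank highest. The *Whittle policy* $\pi^W$ orders the pairs by index. An instance is *$\Delta$-separated* if the $K$th and $(K+1)$th largest indices differ by at least $\Delta$ at every joint state that $\pi^W$ can reach.

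All our lower bounds use separated instances, so they do not depend on a tie-breaking convention.

## 4 Problem Statement: Efficient Learning of the Whittle Policy

The learner knows $N,K,S,\gamma$ and an integer *size* $n$ that bounds $N$, $S$, $H$, $1/\kappa$ and the bit length of $\gamma$. It does not know the $P_i$. Let $\pi_t$ be its policy in episode $t$.

**Definition 4.1 (Regret).**

$$\mathrm{Reg}(T)=T\,J_M(\pi^W)-\mathbb E\sum_{t=1}^TJ_M(\pi_t).$$

The *$\varphi$-regret* is defined with $\varphi J_M(\pi^W)$ in place of $J_M(\pi^W)$, for $\varphi\in(0,1]$.

A randomized learner is *efficient* if its worst-case running time is polynomial in $n$ and the number of steps taken. In our lower bounds it may also be told $T$ and $\Delta$ and use time polynomial in $T$ and $1/\Delta$.

**Definition 4.2 (Nontrivial regret).** A learner has *nontrivial* regret on a class if there are constants $c,\eta>0$ such that

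$$\mathrm{Reg}(T)\le n^c\Delta^{-2+\eta}$$

for all $\Delta\in(0,1]$, all $\Delta$-separated instances of size $n$ in the class, and all $T\le\Delta^{-2}$. Nontrivial $\varphi$-regret is defined in the same way.

Any bound of the form $n^cT^{1-\eta}$ with $0<\eta\le1$ is nontrivial.

**Remark 4.3 (Known rewards).** Store each reward bit in the next state and pay it one step later. This doubles $S$, multiplies values and indices by $\gamma$, and preserves $\kappa$, since the new advantage is $\gamma A_i(\lambda/\gamma,s)$. Our lower bounds therefore also hold when all arms share a known reward function and only the transitions are unknown.

## 5 CertWhittle: Certifying the Index Order

CertWhittle plays the Whittle action whenever a single penalty certifies it. Otherwise it explores the most uncertain arm, following the explore-or-exploit principle of Kearns and Singh (2002).

### 5.1 Confidence Bounds

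We use per-arm confidence sets as in Wang et al. (2023). Before episode $t$, let $\nu_i(s,a)$ be the number of observations of $(i,s,a)$, and let $\hat P_i$ be the empirical law, chosen arbitrarily where $\nu_i=0$. Set

$$d_i(s,a)=\min\Big\{1,\sqrt{\beta_t/\nu_i(s,a)}\Big\},\qquad\beta_t=S+\ln(2NSHt^5).$$

Rounding these radii up to rationals changes only constants. Define

$$u_i(s)=\max_\pi\ \mathbb E_{\hat P_i,\pi}\Big[\sum_{h\ge0}\gamma^hd_i(s_h,a_h)\ \Big|\ s_0=s\Big],\qquad w_i(s)=4H^2u_i(s).$$

A stationary maximizer is the *exploration policy* of arm $i$.

### 5.2 The Algorithm

Let $\hat A_i$ be the advantage under $\hat P_i$. The empirical arm need not be indexable. Bisection nevertheless finds $\hat W_i(s)\in[-H,H]$ with $|\hat A_i(\hat W_i(s),s)|\le w_i(s)$; see Appendix B.2.

**Algorithm 1 (CertWhittle).** Compute the quantities above at the start of each episode. At each joint state $(s_1,\dots,s_N)$:

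1. Let $\lambda$ be the midpoint of the $K$th and $(K+1)$th largest values of $\hat W_i(s_i)$.
2. If $|\hat A_i(\lambda,s_i)|>w_i(s_i)$ for every $i$, and exactly $K$ of these advantages are positive, pull those $K$ arms.
3. Otherwise choose an arm maximizing $w_i(s_i)$. Run its exploration policy from this step until the episode ends, filling the budget with arbitrary other arms.

The algorithm solves only single-arm MDPs, so it is efficient. It needs neither $\kappa$ nor $\Delta$.

## 6 Regret Analysis

We first give the upper bounds, then the reduction from planning to learning, and finally the hardness results. Appendix B contains the full proofs. The notation $\tilde O$ hides powers of $\log(nT)$.

### 6.1 Upper Bounds

**Theorem 6.1 (Regret with an index gap).** On $\Delta$-separated instances with $\kappa$-indexable arms, CertWhittle has

$$\mathrm{Reg}(T)=\tilde O\!\left(\frac{N^2S(S+H)H^8}{\kappa^2\Delta^2}\right).$$

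*Proof sketch.* A passed test identifies the Whittle action. A failed test implies that some $w_i$ is at least $\kappa\Delta/8$. Exploring that arm then uses up a proportionate part of a logarithmically bounded sum of squared radii.

**Theorem 6.2 (Regret without a gap).** There is a learner with regret $\tilde O\big(N^2H^{3/2}\sqrt{S(S+H)T}\big)$ against every priority policy. It can be made efficient if $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof sketch.* The regret bound is standard optimism. After sampling, the search over models and orders becomes an NP optimization problem.

### 6.2 Hiding a Policy in the Indices

In all constructions below, reward bits are independent of next states given $(s,a)$.

**Definition 6.3 (Hiding).** An instance $M$ *hides* a priority policy $\sigma$ in a class $\mathcal C$ at size $n$ if, for every $0<\Delta\le1/n$, there is a $\Delta$-separated $M'\in\mathcal C$ of size $n$ such that:

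- the Whittle policy of $M'$ is $\sigma$;
- $M'$ differs from $M$ only in its mean rewards, each by at most $n\Delta$;
- every altered mean lies in $[1/4,3/4]$ in both instances.

**Proposition 6.4 (From learning to planning).** Suppose an efficient learner has nontrivial $\varphi$-regret on $\mathcal C$. Given a rational instance $M$, a size $n$ and $\varepsilon\in(0,1)$, one can execute a randomized policy $\pi$ such that

$$J_M(\pi)\ge\varphi J_M(\sigma)-\varepsilon$$

for every $\sigma$ that $M$ hides in $\mathcal C$ at size $n$. One can also estimate $J_M(\pi)$ within $\varepsilon$ with probability $0.9$. Both tasks take expected time polynomial in $n$, $1/\varepsilon$ and the description of $M$.

*Proof sketch.* Run the learner on $M$ for somewhat fewer than $\Delta^{-2}$ episodes. It cannot distinguish $M$ from $M'$, on which it must compete with $\sigma$.

**Theorem 6.5 (Every priority policy can be hidden).** Suppose an efficient learner has nontrivial regret on instances with $\frac12$-indexable arms and discount $\gamma$. Let $F$ be any known RMAB with horizon $L$ and undiscounted rewards in $[0,1]$. In expected time $\mathrm{poly}(|F|,L,H,\gamma^{-L},1/\varepsilon)$, one can execute a policy for $F$ whose value is at least that of the best time-dependent priority policy minus $\varepsilon$.

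*Proof sketch.* Add a pull bonus that decreases with time, and defer the rewards of $F$ to a final pull. Each index then equals the immediate pull reward, so all states at a given time before the final pull are tied. Tiny perturbations can put them in any order.

If the learner handles all discount factors, the choice $\gamma=1-1/(2L)$ makes this running time fully polynomial.

### 6.3 Hardness

**Theorem 6.6 (Main theorem).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient learner achieves any of the following.

- **(a)** Nontrivial regret when $S=3$, $K=3$, and every outcome has probability at least $1/n$.
- **(b)** Nontrivial regret for $\frac12$-indexable arms at any one fixed rational discount $\gamma\in(0,1)$.
- **(c)** Nontrivial $N^{-1+\zeta}$-regret, for any fixed $\zeta\in(0,1]$, when $K=1$, the arms are $1$-indexable, and the Whittle policy is optimal among all policies.

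*Proof sketch.* For (a), jobs start in triples and randomly compete for a follow-up pull. Expected collisions are smallest when the triples solve 3-Partition. For (b), we encode Independent Set in an RMAB of logarithmic horizon and apply Theorem 6.5. For (c), the arms that survive an initial phase form an independent set, and only survivors earn substantial reward afterward.

The fraction in (c) is nearly tight. Since rewards are nonnegative, optimal control of one uniformly random arm earns at least $1/N$ of any policy's value. A single arm is a tabular MDP and can be learned efficiently.

Theorems 6.2 and 6.6 answer the question of Section 1.

**Corollary 6.7.** An efficient learner with $\mathrm{Reg}(T)\le\mathrm{poly}(n)\,T^{1-\eta}$ on all instances, for some $\eta>0$, exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Conclusion

The Whittle policy is easy to compute, and its reward can be matched from polynomially many episodes. Doing so efficiently on every instance is nevertheless NP-hard under randomized reductions. Efficient guarantees therefore need some concession, such as a prior, a relaxed objective, additional structure or an index gap. With a gap, the optimal dependence is $\Delta^{-2}$.

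## Appendix A: Limitations

The hard instances have inverse-polynomial index gaps, and Theorem 6.1 shows that small gaps are necessary. The three restrictions in Theorem 6.6 are proved separately. We do not settle the case of two-state arms or treat the average-reward criterion. The polynomial factors in the upper bounds are not optimized.

## Appendix B: Full Proofs

### B.1 Standard Lemmas

**Lemma B.1 (Value difference).** Let $M$ and $M'$ differ only in their outcome laws, with total variation distances $\delta_i(s,a)$. For every policy $\pi$,

$$|J_M(\pi)-J_{M'}(\pi)|\le NH\ \mathbb E_{M,\pi}\sum_{\text{steps}}\sum_i\delta_i(s_i,a_i)\le N^2H^2\max\delta_i(s,a).$$

*Proof.* Couple the two episodes maximally until their outcomes first differ, using the same termination coins. The expected sum bounds the probability that this happens. From that step on, each episode has conditional expected reward in $[0,NH]$. ∎

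Let $\mathcal E_t$ be the event that, before episode $t$, all counts are at most $Ht^3$ and every $\hat P_i(\cdot\mid s,a)$ is within total variation $d_i(s,a)$ of the truth.

**Lemma B.2 (Confidence and counting).** For every learner, $\Pr(\mathcal E_t)\ge1-2/t^2$, and

$$\Psi:=\mathbb E\sum_{t\le T}\sum_{\text{steps}}\sum_id_i(s_i,a_i)^2=\tilde O\big(NS(S+H)\big).$$

*Proof.* By Markov's inequality, some count exceeds $Ht^3$ with probability at most $t^{-2}$. The empirical law of $\nu$ samples on $2S$ points has total variation error at least $x$ with probability at most $2^{2S}e^{-2\nu x^2}$ (Weissman et al. 2003). A union bound over the $2NS$ triples $(i,s,a)$ and all $\nu\le Ht^3$ contributes at most another $t^{-2}$.

Let $\Lambda$ be the largest of the $T$ episode lengths, so $\mathbb E\Lambda\le H(2+\ln T)$. The $k$th visit to a triple occurs in an episode whose starting count is at least $k-\Lambda$. Each triple therefore contributes at most $\Lambda+\beta_T(1+\ln(T\Lambda))$ to the sum. Take expectations and apply Jensen's inequality. ∎

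### B.2 Proof of Theorem 6.1

**Bisection.** For any arm, the value of never pulling satisfies the Bellman equation at $\lambda=H$, and the value of always pulling satisfies it at $\lambda=-H$. Thus $\hat A_i(-H,s)\ge0\ge\hat A_i(H,s)$. Each $Q$-value has slopes in $[-H,0]$ as a function of $\lambda$, so $\hat A_i$ is $H$-Lipschitz. Bisection to width $w_i(s)/H$ therefore produces $\hat W_i(s)$.

**Advantage error.** Fix an arm, a penalty $|\lambda|\le H$ and a stationary policy $\pi$. Unrolling the Bellman equations gives the standard identity

$$Q_P^\pi(s,a)-Q_{\hat P}^\pi(s,a)=\mathbb E_{\hat P,\pi}\sum_{h\ge0}\gamma^h\big\langle(P-\hat P)(\cdot\mid s_h,a_h),f\big\rangle,$$

where $f(r,s')=r+\gamma V_P^\pi(s')$ and $(s_0,a_0)=(s,a)$. The range of $f$ has length at most $1+\gamma H(1+H)\le2H^2$. The difference is therefore at most $2H^2u_i(s)$ in absolute value on $\mathcal E_t$. Maximizing over $\pi$ and subtracting the two actions yields

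$$|A_i(\lambda,s)-\hat A_i(\lambda,s)|\le w_i(s).\tag{1}$$

Until the final summation, condition on a history for which $\mathcal E_t$ holds.

**Passed tests are correct.** By (1), a passed test determines the sign of every true advantage at $\lambda$. The chosen arms have indices above $\lambda$ and the others have indices below it. So the learner follows $\pi^W$ until its first failed test. If $p_t$ is the probability of a failure in episode $t$, the episode's regret is at most $NHp_t$.

**Failed tests imply uncertainty.** Consider a joint state reachable by $\pi^W$, and suppose $w:=\max_iw_i(s_i)<\kappa\Delta/8$. By (1), $|A_i(\hat W_i(s_i),s_i)|\le2w$, so

$$|\hat W_i(s_i)-W_i(s_i)|\le2w/\kappa<\Delta/4.$$

Hence $\lambda$ is within $\Delta/4$ of the midpoint of the true $K$th and $(K+1)$th indices. Exactly $K$ indices exceed $\lambda$, and all are at distance at least $\Delta/4$ from it. Thus $|A_i(\lambda,s_i)|\ge\kappa\Delta/4>2w$ for every $i$, and the test passes.

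At the first failure, the explored arm consequently has $u_i(s_i)\ge\kappa\Delta/(32H^2)$.

**Exploration makes progress.** Let $\bar u$ be the expected discounted sum of $d_i$ under the exploration policy and the true law, starting from $s_i$. Apply the Bellman identity with rewards $d_i$ and with the two laws exchanged. Since $0\le u_i\le H$, it gives $u_i(s_i)-\bar u\le\gamma H\bar u$. Thus $\bar u\ge u_i(s_i)/H$.

By Cauchy–Schwarz, the expected sum of $d_i^2$ over the rest of the episode is at least

$$\bar u^2/H\ge\kappa^2\Delta^2/(1024H^7).$$

Summing over episodes gives $\mathbb E\sum_tp_t\mathbf 1_{\mathcal E_t}\le1024H^7\Psi/(\kappa\Delta)^2$. The events $\mathcal E_t^c$ add $O(NH)$ regret in total. Lemma B.2 completes the proof. ∎

### B.3 Proof of Theorem 6.2

In episode $t$, let $g$ be the least power of two that is at least $SHt^3$. A *candidate* is a pair $(P',\sigma)$, where $\sigma$ is a priority order, the entries of $P'$ are multiples of $1/g$, and each outcome law of $P'$ is within total variation $2d_i(s,a)$ of $\hat P_i$. The learner plays the order of a candidate that maximizes $J_{P'}(\sigma)$ to within $1/t$. If there is no candidate, it plays arbitrarily.

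On $\mathcal E_t$, the true laws can be rounded to the grid with error at most $S/g\le1/(Ht^3)\le d_i(s,a)$. The rounded model paired with the benchmark order is then a candidate. Moreover, every candidate is within $3d_i(s,a)$ of the truth. Two applications of Lemma B.1 bound the episode's regret by

$$\frac{N^2H}{t^3}+\frac1t+3NH\ \mathbb E\sum_{\text{steps}}\sum_id_i(s_i,a_i).$$

By Cauchy–Schwarz, the expected sum of all radii over $T$ episodes is at most $\sqrt{NHT\Psi}$. Lemma B.2 gives the regret bound.

For efficiency, note that candidates have descriptions of length $\mathrm{poly}(n,t)$. Draw $\mathrm{poly}(n,t)$ random strings, and use the same strings to simulate truncated episodes of every candidate. By Hoeffding's inequality and a union bound, all value estimates are accurate to $1/(2t)$ with probability $1-t^{-2}$.

With the strings fixed, the estimate is a polynomial-time function of the candidate, so an NP oracle can maximize it. If $\mathrm{NP}\subseteq\mathrm{BPP}$, the oracle calls can be simulated in polynomial time with total failure probability $t^{-2}$. These failures add $O(NH)$ regret. ∎

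### B.4 Proof of Proposition 6.4

Take $\Delta=(\varepsilon/n)^C$ for a sufficiently large integer $C=C(c,\eta)$, and set

$$T=\Big\lfloor\Big(\frac{\varepsilon}{12n^5\Delta}\Big)^2\Big\rfloor.$$

Then $1\le T\le\Delta^{-2}$ and $n^5\Delta\le\varepsilon/12$. Also,

$$n^c\Delta^{-2+\eta}/T\le2n^c(12n^5/\varepsilon)^2\Delta^\eta\le\varepsilon/2.$$

The policy $\pi$ draws $t$ uniformly from $\{1,\dots,T\}$, simulates $t-1$ episodes of the learner on $M$, and then plays as the learner would in episode $t$. Its value is

$$\bar J_M:=\frac1T\,\mathbb E_M\sum_tJ_M(\pi_t).$$

Let $M'$ be the instance associated with a hidden $\sigma$ at this $\Delta$. It is used only in the analysis. Bernoulli laws with means in $[1/4,3/4]$ that differ by at most $n\Delta$ have relative entropy at most $16(n\Delta)^2/3$. The learner sees $NHT$ outcomes in expectation. By the chain rule and Pinsker's inequality, the laws of its seed and history under $M$ and $M'$ are within total variation $2n\Delta\sqrt{NHT}$. Together with Lemma B.1, this gives

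$$|\bar J_M-\bar J_{M'}|\le N^2H^2n\Delta+2NHn\Delta\sqrt{NHT}\le3n^5\Delta\sqrt T\le\varepsilon/4.$$

The regret guarantee gives $\bar J_{M'}\ge\varphi J_{M'}(\sigma)-\varepsilon/2$. Lemma B.1 gives $J_{M'}(\sigma)\ge J_M(\sigma)-\varepsilon/12$. Combining these three inequalities proves the value bound.

An episode's reward has second moment at most $2N^2H^2$. By Chebyshev's inequality, polynomially many independent runs estimate $J_M(\pi)$ as required. ∎

In the reductions below, we stop the simulation once it exceeds a large constant times its expected-time bound. This yields a BPP algorithm.

### B.5 Proof of Theorem 6.5

**Construction.** Assume $\varepsilon<1$, and set

$$\omega=\frac1{4(L+1)},\qquad\theta=\frac{\omega}{2L+1},\qquad\mu_h=\frac12-h\omega,\qquad p=\frac{\varepsilon}{2N^2L^2}.$$

Each arm of $M$ has states $(h,s,f)$, where $0\le h\le L$ is the *layer*, $s$ is a state of the arm in $F$, and $f$ is a flag that is initially unset. A single absorbing state forms layer $L+1$. The layer increases at every step until it reaches $L+1$.

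For $h<L$, the component $s$ moves as in $F$. An independent coin succeeds with probability $p$ times the arm's current mean reward in $F$, and a success sets the flag permanently.

Passive rewards are zero. A pull in layer $h$ has mean reward $\mu_h$, plus $\theta/2$ if $h=L$ and the flag is set.

**Hiding.** Let $S$ be the number of states per arm of $M$, and take a polynomially bounded size $n\ge4NS/\theta$. Fix a time-dependent priority policy $\sigma$ for $F$. Give the arm–state pairs of $M$ distinct ranks in $\{1,\dots,NS\}$, increasing with $\sigma$'s priority within each layer $h<L$. Obtain $M'$ by adding $\Delta$ times the rank to each pull reward.

These additions are at most $\theta/4$. So the pull reward $r(x)$ of a state $x$ in layer $h$ lies in $[\mu_h,\mu_h+\theta]\subseteq[1/4,3/4]$.

We claim that $M'$ is $\frac12$-indexable with $W(x)=r(x)$. This is immediate in the absorbing state. For $h\le L$ there are two cases.

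- If $\lambda\ge\mu_{h+1}+\theta$, no later pull is profitable. Thus $A(\lambda,x)=r(x)-\lambda$.
- Otherwise $r(x)-\lambda>\omega-\theta=2L\theta$. Lowering every pull reward in each layer $j\in\{h+1,\dots,L\}$ to $\mu_j$ reduces the values in layer $h+1$ by at most $L\theta$ and makes them all equal. Hence $V^\lambda$ varies by at most $L\theta$ on that layer, and $A(\lambda,x)\ge r(x)-\lambda-L\theta\ge(r(x)-\lambda)/2$.

This proves the claim. It follows that $M'$ is $\Delta$-separated. Its Whittle policy $\tilde\sigma$ follows $\sigma$ for $L$ steps and then prefers flagged arms. So $M$ hides $\tilde\sigma$.

**Values.** A policy $\pi$ for $M$ can be run on $F$ by privately simulating the flags and reward bits. Denote its value there by $J_F(\pi)$. Exactly $K$ arms are pulled at every step, so the rewards $\mu_h$ contribute the same amount $J_0$ to every policy in $M$.

Condition on the episode reaching layer $L$, and let $X$ count the successful coins. Then $\mathbb EX=pJ_F(\pi)$. Since $X$ is dominated by a binomial variable with parameters $NL$ and $p$, we have $\mathbb E[X(X-1)]\le(NLp)^2$.

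At layer $L$, every policy pulls at most $X$ flagged arms, while $\tilde\sigma$ pulls at least $\mathbf 1_{X\ge1}\ge X-X(X-1)$. With $\chi=\gamma^L\theta p/2$, we obtain

$$J_M(\pi)\le J_0+\chi J_F(\pi),\qquad J_M(\tilde\sigma)\ge J_0+\chi\big(J_F(\sigma)-\varepsilon/2\big).$$

Apply Proposition 6.4 with $\varphi=1$ and accuracy $\chi\varepsilon/2$. ∎

### B.6 Proof of Theorem 6.6(a)

In 3-Partition we are given positive integers $b_1,\dots,b_{3m}\le B$ with sum $mB$. We must decide whether they can be split into $m$ triples, each of sum $B$. The problem is NP-complete with unary inputs (Garey and Johnson 1979). Set

$$X=mB^2,\quad H=8mX,\quad\gamma=1-\frac1H,\quad\tau=\frac1{BH},\quad a_j=\tau b_j\le\frac1H,\quad C_0=\frac{X-\sum_jb_j^2}2.$$

Note that $0\le C_0\le X-1$. We first describe rewards on the scale $[0,2]$ and rescale them in Step 4.

**Step 1: a noiseless instance.** Take $K=3$ and $N=3m+3$. All passive rewards are zero.

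- There are $3m$ *jobs*, each with states *waiting*, *urgent* and *done*. Job $j$ starts waiting and remains so until it is pulled. That pull *starts* the job and pays $(1-\gamma a_j)/2$. The job then becomes urgent with probability $a_j$ and done otherwise.
- An urgent job pays $1$ if pulled and becomes done under either action. Done is absorbing and pays zero.
- There are three *clocks*, which are off at even steps $h=0,2,\dots$ and on at odd steps. When on and pulled, two *heavy* clocks pay $1$ each and one *light* clock pays $1/2$. Off clocks pay zero. Each clock has a duplicate off state, so all arms have three states.

**Step 2: a bound for all policies.** View the episode as infinite, with step $h$ weighted by $\gamma^h$. Let $I_h$ be the set of jobs started at step $h$, and let $k_h=|I_h|$. Let $D_h$ count the urgent jobs, and let $y_h$ be the total mean reward of the pulls that do not start jobs.

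Given the history through the action at step $h$, the count $D_{h+1}$ is a sum of independent Bernoulli variables with means $a_j$, $j\in I_h$. Therefore

$$J(\pi)=\mathbb E\sum_h\gamma^hz_h,\qquad z_h=\frac{k_h-D_h}2+y_h.$$

At odd steps, $y_h\le\frac12(3-k_h)+\frac12\min\{3,2+D_h\}$, and so $z_h\le\frac52-\frac12(D_h-1)_+$.

At even steps, $y_h\le D_h$, and so $z_h\le\frac12(k_h+D_h)$. Here $D_0=0$ and $\mathbb ED_h\le\mathbb Ek_{h-1}/H$.

Define $\Gamma(I)=\mathbb E\big(\sum_{j\in I}\mathrm{Ber}(a_j)-1\big)_+$ and $J_0=\frac52\sum_{h\text{ odd}}\gamma^h$. We have shown that

$$J(\pi)\le J_0+\tfrac12\mathbb E\Phi,\qquad\Phi=\sum_{h\text{ even}}\gamma^hk_h+\frac1H\sum_{h\text{ odd}}\gamma^hk_h-\sum_{h\text{ even}}\gamma^{h+1}\Gamma(I_h).\tag{2}$$

The quantity $\Phi$ depends only on the realized start times. It thus suffices to bound it for deterministic schedules.

**Step 3: the gap.** Call a schedule *compact* if it starts three jobs at each of the steps $0,2,\dots,2m-2$. Let $Z=3\sum_{k<m}\gamma^{2k}$.

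A job that does not occupy one of these $3m$ places contributes at most $\gamma^{2m}$ to the first two sums in $\Phi$, because $1/H\le1/2\le\gamma^{2m}$. Every noncompact schedule therefore satisfies

$$\Phi\le Z-\gamma^{2m-2}(1-\gamma^2)\le Z-\frac1{2H}\le Z-\tau^2X\le Z-\tau^2(C_0+1).$$

For a triple $I$, we have $\Gamma(I)=e_2-e_3$, where $e_2$ and $e_3$ are the elementary symmetric polynomials in its three probabilities. Since $e_3\le e_2/H$, it follows that $\gamma e_2\le\Gamma(I)\le e_2$. If the triples of a compact schedule have sums $B_1,\dots,B_m$, then

$$\sum_{\text{triples}}e_2=\tau^2\Big(C_0+\frac12\sum_k(B_k-B)^2\Big).$$

On a no-instance, the integers $B_k-B$ sum to zero and are not all zero, so their squares sum to at least 2. Every compact schedule then satisfies

$$\Phi\le Z-\gamma^{2m}\tau^2(C_0+1)\le Z-\tau^2(C_0+\tfrac12),$$

where we used $\gamma^{2m}\ge1-1/(4X)$. Put $v=J_0+(Z-\tau^2C_0)/2$. On a no-instance, every policy has value at most $v-\tau^2/4$.

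On a yes-instance, list the jobs triple by triple according to a solution. Consider any priority policy with the following classes, from highest to lowest:

1. urgent jobs and heavy clocks that are on;
2. the light clock when it is on;
3. waiting jobs, in the listed order;
4. all remaining states.

This policy starts no job at an odd step, so no job is urgent at an even step. It therefore starts the solution's triples in a compact schedule. It attains equality in (2), and so has value at least $v$.

**Step 4: positive probabilities.** Let $\xi=\tau^2/(64N^3H^2)$ and $\gamma'=\gamma(1-\xi)$. Number the arms $1,\dots,N$, with the jobs first. Form $M$ by making four changes.

- Replace each next state by a uniformly random state with probability $\xi$.
- Add $j\xi$ to the pull reward of every non-waiting state of arm $j$.
- Give job $j$ the starting reward $\rho_j(1/2)$, where $\rho_j(x)=x-\gamma'a_j(1+j\xi-x)$.
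- Replace every mean reward $R$, including the passive ones, by $(1+R)/4$.

All means now lie in $[1/4,3/4]$, and every outcome has probability at least $\xi/12$. Each outcome law is within $N\xi$ of the corresponding law in the rescaled noiseless instance. By Lemma B.1, every policy's value differs between the two by at most $\tau^2/64$. The rescaled gap was $\tau^2/16$, so a gap of at least $\tau^2/32$ remains, between explicitly computable thresholds.

**Step 5: hiding the solution.** Take $n=\lceil12/\xi\rceil$. On a yes-instance, let $\ell_j$ be job $j$'s position in the list, and put $x_j=1/2-4\Delta\ell_j$. Form $M'$ by using $\rho_j(x_j)$ in place of $\rho_j(1/2)$. After rescaling, each mean changes by at most $2N\Delta\le n\Delta$ and stays in $[1/4,3/4]$.

We compute the indices before rescaling. If $V$ solves the noiseless Bellman equation with discount $\gamma'$, then $V+\gamma\xi H\,\mathrm{mean}(V)$ solves the noisy one with discount $\gamma$. The two arms therefore have the same advantages, and we may work with the noiseless arm at discount $\gamma'$.

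In a non-waiting state the action does not affect the transition. The advantage there is the pull reward minus $\lambda$.

In the waiting state, the value of pulling is

$$g(\lambda)=\rho_j(x_j)-\lambda+\gamma'\big(a_jV^\lambda(\text{urgent})+(1-a_j)V^\lambda(\text{done})\big).$$

This function has slope at most $-1$. At $\lambda=x_j$, the two continuation values are $1+j\xi-x_j$ and $0$, so $g(x_j)=0$. The advantage is $g-\gamma'\max\{g,0\}$. Hence the index is $x_j$, and the arm is $\kappa$-indexable with $\kappa=1-\gamma'\ge1/H$.

The four priority classes of Step 3 thus have indices $1+j\xi$, $\ 1/2+j\xi$, $\ x_j$ and $j\xi$, respectively. Since $4\Delta\le\xi$, indices of different arms differ by at least $4\Delta$. Rescaling divides indices by 4 and preserves $\kappa$. So $M'$ is $\Delta$-separated, and $M$ hides a policy of the form given in Step 3.

Proposition 6.4 with accuracy $\tau^2/128$ now decides 3-Partition in BPP. ∎

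### B.7 Proof of Theorem 6.6(b)

Let $G=(V,E)$ and $k$ be an instance of Independent Set, with $|E|\ge2$ and $2\le k\le|V|$. Set

$$\ell=\lceil\log_2|E|\rceil,\qquad q=\frac1{16|E|^4(k\ell+1)}.$$

Assign distinct $\ell$-element sets $C_e\subseteq\{1,\dots,2\ell\}$ to the edges, using each edge's binary label followed by its complement. Define an RMAB $F$ with steps $0,\dots,2\ell$, budget $K=k$, and the following arms. All unspecified rewards are zero.

- **One arm per vertex.** Pulling $v$ at step 0 pays $1-q\ell\deg(v)$. The arm then receives at most one label, with each incident edge having probability $q$. An arm labeled $e$ pays 1 whenever it is pulled at a step in $C_e$.
- **$k-2$ blockers.** Each pays 1 whenever it is pulled after step 0.
- **One detector.** It receives a uniformly random edge label $e$ after step 0. It pays 1 the first time it is pulled at a step in $C_e$.

Let $Y$ count the unit payments that are available after step 0 but are never collected. Let $U=k+2\ell(k-2)+1$. Every policy satisfies

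$$J_F(\pi)=U-\mathbb E[k-\#\text{vertices pulled at step }0]-\mathbb EY.$$

**No independent set of size $k$.** Condition on the first action. Pulling fewer than $k$ vertices loses at least 1. Otherwise the chosen vertices contain an edge $e$. With probability $q^2/|E|$, both endpoints and the detector receive label $e$. Then at least $k\ell+1$ payments can be collected only during the $\ell$ steps of $C_e$, so $Y\ge1$. Every policy thus has value at most $U-q^2/|E|$.

**An independent set $I$ of size $k$ exists.** Give $I$ priority at step 0. Afterward, rank the blockers first, then labeled vertex arms that currently offer payment, then the detector, and then the rest.

Suppose at most two vertex arms receive labels. All blocker and vertex payments are collected. The detector is displaced only when two vertex arms offer payment simultaneously. Their labels differ because $I$ is independent, so one label $e'$ differs from the detector's label $e$. The set $C_e\setminus C_{e'}$ is nonempty, and so the detector is also paid. Hence $Y=0$.

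Three or more vertex arms receive labels with probability at most $(2q|E|)^3$, and this policy always has $Y\le k\ell+1$. Its value is therefore at least

$$U-(2q|E|)^3(k\ell+1)=U-\frac{q^2}{2|E|}.$$

The gap between the two cases is inverse polynomial. The horizon is $L=2\ell+1$, so $\gamma^{-L}$ is polynomial for fixed $\gamma$. Apply Theorem 6.5 with accuracy $q^2/(8|E|)$, and estimate the resulting policy's value to the same accuracy by simulation. This decides Independent Set in BPP. ∎

### B.8 Proof of Theorem 6.6(c)

We use Zuckerman's (2007) theorem: for every $\delta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ within a factor $|V|^{1-\delta}$.

**Construction.** Let $G$ have vertices $1,\dots,N-1$ and edges $e_0,\dots,e_{D-1}$, with $D\ge1$. Take $K=1$ and $H=2ND$. Divide the first $ND$ steps into blocks $0,\dots,N-1$, each of length $D$.

Each vertex has an arm that records the time and whether it is *alive*. It starts alive and enters an absorbing state after the last block.

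- At step $h$ of block 0, pulling any vertex arm, alive or dead, has mean reward $1/2$. Each endpoint of $e_h$ that is not pulled dies.
- During block $v\ge1$, pulling arm $v$ has mean reward $1/4$ if it is alive.
- One spare arm has a single state and mean pull reward $1/(8N)$.

All other rewards are zero. Call this instance $M$. Under every policy, the arms alive after block 0 form an independent set.

Give vertex $v$ the weight

$$g_v=\Big(\frac14-\frac1{8N}\Big)\sum_{h\in\text{block }v}\gamma^h\ge\frac D{16},$$

where the inequality uses $\gamma^{ND}\ge1/2$. Let $I$ be an independent set of maximum weight. For each edge $e_h$, designate its endpoint in $I$ if there is one, and either endpoint otherwise. Obtain $M'$ by adding $\Delta\le1/(8N)$ to the designated arm's pull reward at step $h$, whether that arm is alive or dead.

**Indices.** Write $r$ for a state's pull reward in $M'$. The advantage is $r-\lambda$, except at a live endpoint of the current edge in block 0. There it is

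$$r-\lambda+\gamma\big(V^\lambda(h+1,\text{alive})-V^\lambda(h+1,\text{dead})\big).$$

The last term is nonnegative. It vanishes for $\lambda\ge1/4$, because rewards in block 0 do not depend on being alive and no later pull is profitable. Since $r\ge1/2$ at these states, every arm is $1$-indexable and every index equals its pull reward. In particular, $M'$ is $\Delta$-separated.

**Optimality.** The Whittle policy $\sigma$ pulls the designated arms in block 0. It collects the largest possible reward in that block and keeps $I$ alive. After block 0, the best attainable reward equals the reward from always pulling the spare arm plus the total weight of the survivors. The Whittle policy attains this amount, and its survivors have maximum weight. It is therefore optimal in $M'$. So $M$ hides $\sigma$ in the required class, at a size polynomial in $N$.

**Approximation.** In $M$, we have $J_M(\sigma)\ge\alpha(G)D/16$. Every policy satisfies

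$$J_M(\pi)\le\frac D2+\frac{\alpha(G)D}4+\frac H{8N}\le\alpha(G)D.$$

Apply Proposition 6.4 with $\varphi=N^{-1+\zeta}$ and accuracy $1/(64N)$. The resulting value estimate lies between $\varphi\,\alpha(G)D/32$ and $2\alpha(G)D$. This approximates $\alpha(G)$ within a factor $64N^{1-\zeta}$ in randomized polynomial time. Zuckerman's theorem with $\delta=\zeta/2$ gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
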